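# Limits of Fragility-aware Training: A Tight Logarithmic Bound for Linear Classifiers under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fragility Index (FI) measures a classifier's risk of confident ranking errors. The training method proposed with it minimizes a convex surrogate, which bounds FI but is not compared with the smallest FI available. We determine how close efficient training can come to this optimum for the Kullback–Leibler index, binary linear logistic classifiers with $M$ features, and any fixed rational target in $(-1,0)$. A deterministic polynomial-time algorithm maximizes $1/\mathrm{FI}$ within an additive error $O(\ln M)$, whatever the sample size. Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has error $o(\ln M)$. The bounds meet in a threshold. When the optimal FI is $o(1/\ln M)$, it can be approximated within a factor $1+o(1)$. When it is only known to be at most $\omega(M)/\ln M$, for any $\omega(M)\to\infty$, Gap-ETH rules out finding even a linear classifier with finite FI in polynomial time. This hardness extends to every fixed number of classes. We also give an out-of-sample guarantee for the binary index, whose $1/\ln n$ dependence on the sample size is of optimal order.

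## 1. Introduction

A classifier used in diagnosis or credit approval should avoid being wrong with high confidence. Cui et al. (2025) measure this risk by the Fragility Index (FI). It is the smallest rate at which the expected ranking error can exceed a target $\tau$ as the data distribution moves away from its nominal value.

Since FI is not convex in the model parameters, Cui et al. train on a convex surrogate. Their Theorem 2 bounds the FI of the trained model at a target determined by the training loss. It does not say whether another model in the same class is much less fragile. The following example shows that this can happen.

**Example 1.** Fix $\tau\in(-1,0)$ and use one feature. The positive class has $n-1$ observations at $1/(2n)$ and one at $-1$. The negative class is its mirror image. A steep increasing logistic classifier errs once in each class, so its Kullback–Leibler (KL) index is at most $1/\ln n$ for large $n$ (Lemma 1).

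Now take any convex nonincreasing margin loss $\ell$, such as the logistic or hinge loss. The positive observations have a negative mean. By Jensen's inequality, every classifier with nonnegative slope has average loss at least $\ell(0)$. Any training target below this trivial loss therefore forces a negative slope. The mean ranking error is then at least $-1/n$, and FI is infinite once $n>1/|\tau|$.

The example raises two questions. Can an efficient method compete with the best FI in the class? If so, how closely? We answer both for binary linear classifiers and the KL index. The answer is simplest for the reciprocal $1/\mathrm{FI}$: an additive error of order $\ln M$ is achievable and, under Gap-ETH, unavoidable.

### 1.1. Contributions

All results concern the KL index at a fixed rational target $\tau\in(-1,0)$. Let $\mathrm{FI}^*$ be its infimum over linear logistic classifiers with $M\ge2$ features and unrestricted weights.

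- *A direct training algorithm.* For two classes, we compute in polynomial time a classifier with $1/\mathrm{FI}\ge1/\mathrm{FI}^*-O(\ln M)$ (Theorem 1).

- *A matching lower bound.* Under Gap-ETH, for any $\omega(M)\to\infty$, no polynomial-time algorithm distinguishes $\mathrm{FI}^*\le\omega(M)/\ln M$ from $\mathrm{FI}^*=\infty$ (Theorem 2). The additive error above is therefore optimal. If a classifier whose mean ranking error beats the target by a constant is supplied, the best approximation ratio for FI has order $\ln M$ (Corollary 1). The hardness extends to any fixed number of classes (Corollary 2).

- *An out-of-sample guarantee.* From $n$ observations in each of two classes, we attain a population index with $1/\mathrm{FI}\ge\min\{1/\mathrm{FI}^*,\ln(n/\ln n)\}-O(\ln M)$, with high probability. No learner guarantees $\mathrm{FI}=o(1/\ln n)$, even when $\mathrm{FI}^*=0$ (Theorem 3).

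### 1.2. Notations

We write $[m]=\{1,\dots,m\}$, $(z)_+=\max\{z,0\}$ and $\sigma(z)=1/(1+e^{-z})$. The class $\mathcal L$ consists of the classifiers $p(x)=\sigma(w^Tx+b)$ with $w\in\mathbb R^M$ and $b\in\mathbb R$. A sample has $N$ observations with rational coordinates, and running times are measured in its encoding length. We use $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

## 2. Related Literature

### 2.1. Fragility and Robust Satisficing

FI was introduced for binary classification by Yang et al. (2023) and developed by Cui et al. (2025), following the robust satisficing model of Long et al. (2023). Its KL version is the riskiness index of Aumann and Serrano (2008), applied to the target minus the ranking error. Cui et al. name nonconvexity as an obstacle to direct minimization. We know of no earlier approximation guarantee or hardness theorem for this problem. Example 1 is an instance of the known sensitivity of convex losses to outliers (Long and Servedio 2010, Ben-David et al. 2012).

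### 2.2. Learning Halfspaces with Noise

Guruswami and Raghavendra (2009) and Feldman et al. (2009) show that it is NP-hard to find a halfspace noticeably better than guessing, even when some halfspace has arbitrarily small constant error. Feldman et al. reach error $2^{-\Omega(\sqrt{\ln M})}$, assuming that NP has no quasi-polynomial algorithms. Daniely (2016) and Tiegel (2023) reach $\exp(-(\ln M)^{1-\nu})$ for each fixed $\nu>0$, under assumptions on random formulas and on lattices. Their results also cover nonlinear outputs, which ours do not.

By Lemma 1, these error rates correspond to indices of order $(\ln M)^{-1/2}$ and $(\ln M)^{-1+\nu}$. A tight bound for FI requires hardness at every error rate $M^{-o(1)}$. We prove this for linear outputs under Gap-ETH.

### 2.3. Approximation Algorithms and Gap Amplification

Our algorithm uses the Helly-type approximation for violated linear inequalities (see Amaldi and Kann 1998), with the weight-subtraction method of Bar-Yehuda and Even (1981). The new steps reduce FI to that problem and then recover the original target by changing the temperature.

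Our lower bound follows Arora et al. (1997) in encoding assignments as sparse solutions of linear equations. It follows Feldman et al. (2009) in combining equations and replacing each by two nearby observations. The equations are those of Sherali and Adams (1990), without nonnegativity. Using subsets of linear size to obtain every subpolynomial gap under Gap-ETH is an idea of Manurangsi and Raghavendra (2017). We replace their repetition theorem by a direct counting argument.

## 3. Fragility Index and Its Reciprocal

Let $\mathbb P_+$ and $\mathbb P_-$ be the nominal distributions of the two classes. They are empirical distributions except in Section 6. For independent $x^+\sim\mathbb P_+$ and $x^-\sim\mathbb P_-$, the ranking error of $p:\mathbb R^M\to[0,1]$ is $\varepsilon(p)=p(x^-)-p(x^+)$. The KL index (Cui et al. 2025, Section 3.1) is

$$
\mathrm{FI}(p)=\inf\big\{k>0:\ k\ln\mathbb E\,e^{\varepsilon(p)/k}\le\tau\big\}.
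$$

For $\tau\ge0$, a constant classifier has index zero. For $\tau\le-1$, no member of $\mathcal L$ has finite index. Thus $(-1,0)$ is the whole range in which minimization is nontrivial. We fix a rational $\tau$ in this range and put

$$
\eta=-\tau,\qquad r(p)=\frac1{\mathrm{FI}(p)},\qquad r^*=\sup_{p\in\mathcal L}r(p)=\frac1{\mathrm{FI}^*}.
$$

The function $k\mapsto k\ln\mathbb E\,e^{\varepsilon(p)/k}$ is continuous and nonincreasing. Hence, for $0<\theta<\infty$,

$$
r(p)\ge\theta\quad\Longleftrightarrow\quad \mathbb E_+e^{-\theta p}\cdot\mathbb E_-e^{\theta p}\le e^{-\theta\eta}.\tag{1}
$$

**Lemma 1.**

(a) *If $r(p)>0$, then $\mathbb E\,\varepsilon(p)\le\tau$. For every $p$, we have $\mathbb P(\varepsilon(p)\ge0)\le e^{-\eta r(p)}$.*

(b) *Let $\pi>0$ satisfy $(1-\eta)\ln(1/\pi)>\ln4$. Suppose that, as $\lambda\to\infty$, classifiers $p_\lambda$ tend to $1$ outside a set of $\mathbb P_+$-probability at most $\pi$, and to $0$ outside a set of $\mathbb P_-$-probability at most $\pi$. Then $r(p_\lambda)\ge\ln(1/\pi)$ for large $\lambda$.*

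Part (a) restates two properties from Cui et al. Together, the two parts show that $r$ behaves like the logarithm of an inverse error rate. A polynomial loss in the error rate should thus cost only $O(\ln M)$ in $r$.

## 4. Direct Training with Logarithmic Error

**Theorem 1.** *There are a constant $c_\tau$ and a deterministic polynomial-time algorithm that, given a two-class sample in $\mathbb R^M$ with $M\ge2$, returns $\hat p\in\mathcal L$ with*

$$
\frac1{\mathrm{FI}(\hat p)}\ \ge\ \frac1{\mathrm{FI}^*}-c_\tau\ln M.
$$

*In particular, $\mathrm{FI}(\hat p)=0$ when $\mathrm{FI}^*=0$.*

### 4.1. Training via a Window Loss

Condition (1) says that the two classes lie mostly on opposite sides of a probability window of width $\eta$. For $u\in[0,1-\eta]$, define

$$
\Phi_{\theta,u}(p)=\mathbb E_+e^{\theta(u+\eta-p)_+}+\mathbb E_-e^{\theta(p-u)_+}.
$$

Let $U_\theta=\{0,1/\theta,2/\theta,\dots\}\cap[0,1-\eta]$.

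**Lemma 2.** *If $r(p)\ge\theta>0$, then $\Phi_{\theta,u}(p)\le6$ for some $u\in U_\theta$.*

This loss is not convex. However, each observation contributes a monotone function of its linear score, and that is enough for an approximation.

**Lemma 3.** *For an integer $\theta\ge1$ and $u\in U_\theta$, one can compute $p\in\mathcal L$ and a rational $V$ with*

$$
\Phi_{\theta,u}(p)\le V\le3(M+2)\inf_{q\in\mathcal L}\Phi_{\theta,u}(q),
$$

*in time polynomial in $\theta$ and the input length.*

### 4.2. Recovering the Target

The factor $M+2$ makes the classifier miss the target by $O(\ln M/\theta)$. Stretching the score about a point inside the window repairs this.

**Lemma 4.** *Let $p(x)=\sigma(w^Tx+b)$ satisfy $\Phi_{\theta,u}(p)\le e^L$, where $\theta,L>0$. Put $\kappa=\eta^2(1-\eta)/6$ and $\rho=6L/(\kappa\theta)$. Choose $z_0$ with $u+\eta/4\le\sigma(z_0)\le u+3\eta/4$. Then*

$$
p'(x)=\sigma\big((1+\rho)(w^Tx+b)-\rho z_0\big)
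\quad\text{satisfies}\quad
r(p')\ge\theta-\frac{6(1+\ln(4/\eta))}{\kappa}\,L.
$$

**Algorithm 1.**

1. If an affine function strictly separates the classes, scale it until $\varepsilon(p)\le\tau$ on every pair, and return this classifier.
2. Set $\theta_{\max}=\lceil2\lceil\log_2N\rceil/\eta\rceil$ and $D=18(M+2)$. Apply Lemma 3 for every $\theta\in[\theta_{\max}]$ and $u\in U_\theta$.
3. Among the runs with $V\le D$, select one with the largest $\theta$.
4. Return the classifier of Lemma 4, with $L=\lceil\log_2D\rceil$ and rational $z_0$.

The constant $c_\tau$ is large and has not been optimized. Step 3 alone gives a guarantee with small constants at a shifted target. Its classifier has index at most $1/\theta$ at target $\tau+2\ln(9(M+2))/\theta$, where $\theta\ge r^*-1$. This follows from (1), because the two terms of $\Phi_{\theta,u}$ have product at most $(D/2)^2$.

## 5. Lower Bounds for Efficient Training

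The Exponential Time Hypothesis (ETH) rules out $2^{o(n)}$-time algorithms for 3-SAT on $n$ variables (Impagliazzo and Paturi 2001). Our tight bound uses its gap version (Dinur 2016, Manurangsi and Raghavendra 2017).

**Assumption 1 (Gap-ETH).** There are constants $\gamma,c_0\in(0,1)$ such that no $O(2^{c_0m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\gamma m$ clauses.

Our reductions are deterministic. The randomized versions of these hypotheses give the same conclusions for randomized algorithms.

### 5.1. The Hardness Threshold

**Definition 1.** A sample is *$\xi$-uninformative* if it consists of positive–negative pairs $(x_j^+,x_j^-)$, $j\in[N/2]$, and

$$
\frac2N\sum_j\big|\varphi(w^Tx_j^+)-\varphi(w^Tx_j^-)\big|\le\xi
$$

for every $w\in\mathbb R^M$ and every monotone $\varphi:\mathbb R\to[0,1]$.

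If $\xi<\eta$, Lemma 1(a) gives $\mathrm{FI}^*=\infty$ on such a sample. The index remains infinite after any monotone recalibration of the score.

**Theorem 2.** *Fix $\xi\in(0,\eta)$.*

(a) *Under Gap-ETH, for every function $\omega(M)\to\infty$, no polynomial-time algorithm distinguishes samples with $\mathrm{FI}^*\le\omega(M)/\ln M$ from $\xi$-uninformative samples.*

(b) *Under ETH, the same holds with $\omega(M)=c\ln\ln M$ for some constant $c$.*

Table 1 combines the two theorems.

| Promise on the optimum | Guarantee in polynomial time |
|---|---|
| $\mathrm{FI}^*=o(1/\ln M)$ | $\mathrm{FI}\le(1+o(1))\,\mathrm{FI}^*$ |
| $\mathrm{FI}^*\le1/(2c_\tau\ln M)$ | $\mathrm{FI}\le2\,\mathrm{FI}^*$ |
| $\mathrm{FI}^*\le\omega(M)/\ln M$, with $\omega(M)\to\infty$ | Finite FI cannot be guaranteed, under Gap-ETH |

*Table 1. Approximability of the KL index over binary linear logistic classifiers.*

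Theorem 2 rests on the following unconditional reduction.

**Proposition 1.** *Fix rationals $\gamma,\xi\in(0,1)$ and let $A=\lceil3/\xi\rceil$. Given a 3-CNF formula with $m$ clauses and an integer $d\in[m]$, put $M=\lceil6m/d\rceil^{3d}$. One can construct, in time $M^{O(1)}$, a paired sample in the unit ball of $\mathbb R^M$ with the following properties.*

(a) *If the formula is satisfiable, some $w$ has $w^Tx_j^+>0>w^Tx_j^-$ for all but a fraction $2A(1+\gamma)^{-d}$ of the pairs.*

(b) *If every assignment falsifies at least $\gamma m$ clauses, the sample is $\xi$-uninformative.*

The weight vector describes consistent signed measures on partial assignments. A satisfying assignment gives measures with one atom each. In case (b), each added clause multiplies the average number of atoms by at least $1+\gamma$. When $d$ is proportional to $m$, the resulting gap is a power of $M$.

### 5.2. Optimal Approximation Guarantees

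The first part of the next corollary shows that Theorem 1 is tight. The second shows that the problem remains hard when a finite index is easy to obtain.

**Corollary 1.**

(a) *Under Gap-ETH, no polynomial-time algorithm always returns $\hat p\in\mathcal L$ with $1/\mathrm{FI}(\hat p)\ge1/\mathrm{FI}^*-o(\ln M)$.*

(b) *Fix $\delta_0\in(0,1-\eta)$, and suppose that the input includes $p_0\in\mathcal L$ with $\mathbb E\,\varepsilon(p_0)\le\tau-\delta_0$. Then FI can be minimized over $\mathcal L$ within a factor $O(\ln M)$ in polynomial time. Under Gap-ETH, a factor $o(\ln M)$ is impossible.*

For $C$ classes, Cui et al. average the binary indices over ordered class pairs $(i,j)$, using the softmax probability $p_i$ for the pair $(i,j)$.

**Corollary 2.** *Fix $C\ge2$ and $\omega(M)\to\infty$. Under Gap-ETH, no polynomial-time algorithm distinguishes $C$-class samples on which some linear softmax classifier has multi-class FI at most $\omega(M)/\ln M$ from samples on which all have infinite FI.*

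**Remark 1 (Target zero).** The experiments of Cui et al. report FI at target $0$, where minimization is meaningful only with an accuracy requirement. Theorem 2 covers the requirement $\mathbb E\,\varepsilon(p)\le-\eta$. A classifier with small FI at target $-\eta$ meets this requirement and has no larger FI at target $0$. On a $\xi$-uninformative sample with $\xi<\eta$, no linear classifier meets it.

## 6. Finite-Sample Guarantee

Now let $\mathbb P_+$ and $\mathbb P_-$ be unknown population distributions, and define $r$ and $r^*$ with respect to them. The learner receives $n\ge3$ independent observations from each.

**Theorem 3.** *Let $M\ge2$.*

(a) *There is a constant $c'_\tau$ such that a polynomial-time variant of Algorithm 1 returns, with probability at least $1-1/n$, a classifier $\hat p\in\mathcal L$ with*

$$
r(\hat p)\ge\min\{r^*,\ \ln(n/\ln n)\}-c'_\tau\ln M.
$$

(b) *For every learner, with any running time and any output class, there are distributions with $\mathrm{FI}^*=0$ on which $\mathrm{FI}(\hat p)\ge\eta/(2\ln(4n))$ with probability at least $1/4$.*

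Cui et al. prove a polynomial generalization rate for the training loss. Part (b) shows that no uniform polynomial rate holds for the KL ranking-error index. For fixed $M$ and $\mathrm{FI}^*=0$, the two parts identify its order as $1/\ln n$.

## 7. Conclusion

For binary linear logistic classifiers at a fixed target in $(-1,0)$, the reciprocal KL index can be optimized efficiently within an additive $O(\ln M)$. Surrogate training has no such guarantee, as Example 1 shows. Under Gap-ETH, no efficient method improves on this order.

Several questions remain. We locate the threshold only up to a constant factor, and under ETH alone a factor $\ln\ln M$ separates the bounds. The hard samples have very small margins, so a bound on the weights may make training easier. Our algorithm does not cover the multi-class or Wasserstein indices.

## Appendix A. Mathematical Proof

Lemmas 1, 2 and 4 hold for arbitrary $\mathbb P_+$ and $\mathbb P_-$.

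### A.1. Proof of Lemma 1

(a) For finite $\theta\in(0,r(p)]$, condition (1) gives $\mathbb E\,e^{\theta\varepsilon(p)}\le e^{-\theta\eta}$. Jensen's inequality gives $\mathbb E\,\varepsilon(p)\le-\eta$, and Markov's inequality gives $\mathbb P(\varepsilon(p)\ge0)\le e^{-\theta\eta}$. Let $\theta\to r(p)$. The second claim is trivial when $r(p)=0$.

(b) Put $\theta=\ln(1/\pi)$. By bounded convergence, each of $\mathbb E_+e^{\theta(1-p_\lambda)}$ and $\mathbb E_-e^{\theta p_\lambda}$ has limit superior at most $1+\pi e^\theta=2$. Since $4<e^{\theta(1-\eta)}$, condition (1) holds for large $\lambda$. ∎

### A.2. Proof of Lemma 2

Put $v_-=\theta^{-1}\ln\mathbb E_-e^{\theta p}$ and $v_+=-\theta^{-1}\ln\mathbb E_+e^{-\theta p}$. Both lie in $[0,1]$, and (1) gives $v_-+\eta\le v_+$.

Take $u=\lfloor\theta v_-\rfloor/\theta\in U_\theta$. Then $\mathbb E_+e^{\theta(u+\eta-p)}\le1$ and $\mathbb E_-e^{\theta(p-u)}\le e$. Since $e^{(z)_+}\le1+e^z$, we obtain $\Phi_{\theta,u}(p)\le3+e<6$. ∎

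### A.3. Proof of Lemma 3

*Discretization.* An observation with score $z=w^Tx+b$ contributes $g_+(z)=e^{\theta(u+\eta-\sigma(z))_+}$ or $g_-(z)=e^{\theta(\sigma(z)-u)_+}$, divided by its class size.

Choose $O(\theta)$ rational breakpoints $t_i$ so that $\sigma$ varies by at most $1/\theta$ on each interval that they define. Each $g_\pm$ varies by a factor at most $e<3$ on an interval. We can therefore compute rational monotone step functions with $g_\pm\le\tilde g_\pm\le3g_\pm$, of the form

$$
\tilde g_+(z)=d_0^++\sum_id_i^+\,\mathbb I(z<t_i),\qquad
\tilde g_-(z)=d_0^-+\sum_id_i^-\,\mathbb I(z>t_i),\qquad d_i^\pm\ge0.
$$

The resulting objective $\tilde\Phi$ satisfies $\Phi_{\theta,u}\le\tilde\Phi\le3\Phi_{\theta,u}$. It equals a nonnegative constant plus the total weight of the violated members of a system of closed linear inequalities in $(w,b)\in\mathbb R^{M+1}$.

*Approximation.* Give each inequality a residual weight, initially its full weight. While the inequalities with positive residual weight are infeasible, find a minimal infeasible subsystem by linear programming. By Helly's theorem it has at most $M+2$ members. Subtract its smallest residual weight from each member.

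Each round removes an inequality, and all weights keep a common denominator, so the procedure takes polynomial time. At the end, let $p$ be given by a rational solution of the remaining inequalities.

Let $S$ be the sum, over rounds, of the amount subtracted from a single member. The output violates only inequalities with zero residual weight, whose full weights total at most $(M+2)S$. Every $(w,b)$ violates a member of each selected subsystem, so its violated weight is at least $S$. Hence $V=\tilde\Phi(p)\le(M+2)\inf\tilde\Phi$, which proves the claim. ∎

### A.4. Proof of Lemma 4

Put $a=1+\ln(4/\eta)$ and $v=u+\eta$. The claim is $r(p')\ge\theta(1-\rho a)$, so we may assume $\rho a<1$. In particular, $\rho<1$.

Write $p'=\psi\circ p$, where $\psi(\sigma(z))=\sigma((1+\rho)z-\rho z_0)$, $\psi(0)=0$ and $\psi(1)=1$. The map $\psi$ is continuous and increasing. We use two facts: $\sigma'$ is even and decreases with $|z|$, and $|(\ln\sigma')'|\le1$.

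*The map is Lipschitz.* Since $\sigma(z_0)\in[\eta/4,1-\eta/4]$, we have $|z_0|\le\ln(4/\eta)$. Therefore

$$
\psi'(\sigma(z))=(1+\rho)\frac{\sigma'((1+\rho)z-\rho z_0)}{\sigma'(z)}\le(1+\rho)e^{\rho|z_0|}\le e^{\rho a}.
$$

*The map widens the window.* By the symmetry $p\mapsto1-p$, assume $u+v\le1$. Then $\eta\le v\le(1+\eta)/2$, so $v(1-v)\ge\eta(1-\eta)/2$. Since $\sigma'\le1/4$, we also have $\sigma^{-1}(v)-z_0\ge\eta$. Thus

$$
\psi(v)\ge\sigma\big(\sigma^{-1}(v)+\rho\eta\big)\ge v+\rho\eta\,e^{-1}v(1-v)\ge v+\kappa\rho.
$$

Also $\psi(u)\le u$, because $u<\sigma(z_0)$. Hence $\psi(v)-\psi(u)\ge\eta+\kappa\rho$.

*Conclusion.* Let $\theta'=\theta e^{-\rho a}\ge\theta/3$. Monotonicity and the Lipschitz bound give

$$
\theta'(\psi(v)-p')\le\theta(v-p)_+,\qquad\theta'(p'-\psi(u))\le\theta(p-u)_+.
$$

Consequently,

$$
\mathbb E_+e^{-\theta'p'}\cdot\mathbb E_-e^{\theta'p'}\le e^{2L}e^{-\theta'(\eta+\kappa\rho)}\le e^{-\theta'\eta},
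$$

where the last step uses $\theta'\kappa\rho\ge2L$. By (1), $r(p')\ge\theta'\ge\theta(1-\rho a)$. ∎

### A.5. Proof of Theorem 1

Step 1 is a linear program followed by scaling. The scaling is possible because $\eta<1$, and it gives index zero.

If the classes are not strictly separable, every $p\in\mathcal L$ has a pair with $\varepsilon(p)\ge0$. This pair has probability at least $N^{-2}$. Lemma 1(a) gives $r^*\le2\ln N/\eta\le\theta_{\max}$.

Runs with $\theta=1$ are always accepted, because $\Phi_{1,u}\le2e<6$. If $r^*>1$, consider $\theta=\lceil r^*\rceil-1$. Since $\theta<r^*$, some $q\in\mathcal L$ has $r(q)\ge\theta$. Lemmas 2 and 3 then give a run with $V\le18(M+2)$.

The selected $\theta$ is thus at least $r^*-1$. Lemma 4 loses a further $O(L)=O(\ln M)$, with a constant depending only on $\tau$. There are $O(\ln^2N)$ runs, each of polynomial cost. ∎

### A.6. Proof of Proposition 1

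We may assume that the formula has exactly $3m$ variables. For a set $I$ of clauses, let $X(I)$ be the set of variables occurring in them. Put $W=\binom md$ and $G=(1+\gamma)^d$.

**Step 1: Linear forms.** Introduce a real coordinate $\mu(S,\alpha)$ for each set $S$ of at most $3d$ variables and each $\alpha\in\{0,1\}^S$. There are at most $(2em/d)^{3d}\le M$ coordinates. Add unused coordinates to reach $M$. Let $\mu_0$ be the coordinate for $S=\emptyset$, and let $e_0$ be its unit vector.

The *hard forms* are:

- $\mu(S,\alpha)-\mu(S\cup\{v\},(\alpha,0))-\mu(S\cup\{v\},(\alpha,1))$, for $|S|<3d$ and $v\notin S$;
- $\mu(S,\alpha)$, whenever $\alpha$ falsifies a clause whose variables all lie in $S$.

The *soft forms* are $\mu(X(I),\alpha)$, one for each set $I$ of exactly $d$ clauses and each $\alpha\in\{0,1\}^{X(I)}$. Their number is at most $8^dW\le M$. Since $m\le M$, the total number $F$ of forms is $M^{O(1)}$.

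If the formula is satisfiable, let $\mu^*$ be the indicator vector of the restrictions of one satisfying assignment. Then $\mu^*_0=1$, all hard forms vanish, and exactly $W$ soft forms are nonzero.

**Step 2: Counting nonzero forms.** We claim that in case (b), if $\mu_0\ne0$ and all hard forms vanish at $\mu$, then at least $GW$ soft forms are nonzero.

Call a partial assignment *live* if its coordinate is nonzero. By the first family of hard forms, a live assignment on $S$ has a live extension to every superset of size at most $3d$. By the second, it satisfies every clause whose variables lie in $S$. Let $\nu(I)$ count the live assignments on $X(I)$. Then $\nu(\emptyset)=1$.

Fix $I$ with $|I|<d$ and a live assignment $\alpha$ on $S=X(I)$. For each $v\notin S$, choose a value $\beta_v$ such that $(\alpha,\beta_v)$ is live on $S\cup\{v\}$. Together with $\alpha$, these values define a full assignment $\beta$. It falsifies at least $\gamma m$ clauses, none of which belongs to $I$.

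Let $c$ be one of these clauses. There is a live extension $\alpha'$ of $\alpha$ to $X(I\cup\{c\})$. It satisfies $c$, so $\alpha'_v\ne\beta_v$ for some variable $v\notin S$ of $c$. The live assignment $(\alpha,\beta_v)$ also has a live extension to $X(I\cup\{c\})$, and this extension differs from $\alpha'$.

Thus $\alpha$ has at least one live extension for each $c\notin I$, and at least two for at least $\gamma m$ such clauses. Distinct assignments $\alpha$ have distinct extensions, so

$$
\sum_{c\notin I}\nu(I\cup\{c\})\ge(m-|I|+\gamma m)\,\nu(I)\ge(1+\gamma)(m-|I|)\,\nu(I).
$$

Adding a uniformly chosen new clause to a uniformly chosen $i$-set gives a uniformly chosen $(i+1)$-set. By induction, the average of $\nu$ over sets of $d$ clauses is at least $G$. This proves the claim.

**Step 3: Combining forms.** Choose a prime $P\in[M,2M]$, and number the soft forms by distinct residues $i$ modulo $P$. Put $J=\min\{P,\lceil AP/(GW)\rceil\}$. Since $GW\le M\le P$, we have $J\le2AP/(GW)$. For residues $y_1,y_2$, select the soft forms with

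$$
(y_1i+y_2)\bmod P<J.
$$

For uniform $(y_1,y_2)$, the selections are pairwise independent and each has probability $J/P$. By the union bound, a fixed set of $W$ forms is hit with probability at most $2A/G$. A fixed set of at least $GW$ forms is missed with probability at most $1/A$. This is trivial if $J=P$, and follows from Chebyshev's inequality otherwise.

List all hard forms and the selected soft forms as $f_0,f_1,\dots$. For $t\in[AF]$ and $j=(y_1,y_2,t)$, define the integer vector $a_j$ by

$$
a_j^T\mu=\sum_it^if_i(\mu).
$$

If some listed form is nonzero at $\mu$, the right side is a nonzero polynomial in $t$ of degree less than $F$. It vanishes for at most a fraction $1/A$ of the values of $t$. Combining this with Steps 1 and 2 gives two facts.

(i) In case (a), $a_j^T\mu^*=0$ for all but a fraction $2A/G$ of the indices $j$.

(ii) In case (b), every $\mu$ with $\mu_0\ne0$ has $a_j^T\mu=0$ for at most a fraction $2/A$ of the indices.

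**Step 4: Approximate zeros.** Let $H\ge1$ be an integer bounding all entries of the $a_j$ in absolute value. It can be chosen with $M^{O(1)}$ bits. Put $\delta=1/(4M\cdot M!\,H^M)$.

In case (b), fix $w$ with $w_0\ne0$, and let $Z=\{j:|a_j^Tw|\le2\delta|w_0|\}$. Suppose that $e_0$ lies in the span of $\{a_j:j\in Z\}$. By Cramer's rule, $e_0$ is a combination of at most $M$ of these vectors, with coefficients at most $M!\,H^M$ in absolute value. This gives

$$
|w_0|\le M\cdot M!\,H^M\cdot2\delta|w_0|=|w_0|/2,
$$

a contradiction. Hence some $\mu$ with $\mu_0\ne0$ is orthogonal to every $a_j$ with $j\in Z$. By (ii), $Z$ contains at most a fraction $2/A$ of the indices.

**Step 5: The sample.** For each index $j$ and each $s\in[A]$, include the pair

$$
x^\pm_{j,s}=s\,a_j\pm\delta e_0.
$$

In case (a), take $w=\mu^*$. Whenever $a_j^Tw=0$, the two scores are $\pm\delta$. Fact (i) gives the stated fraction.

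In case (b), fix $w$ and a monotone $\varphi:\mathbb R\to[0,1]$. If $w_0=0$, the two scores in every pair agree. Otherwise, for $j\notin Z$, the $A$ closed intervals with centers $s\,a_j^Tw$ and radius $\delta|w_0|$ are disjoint. Therefore

$$
\sum_{s\in[A]}\big|\varphi(w^Tx^+_{j,s})-\varphi(w^Tx^-_{j,s})\big|\le1.
$$

The average over all pairs is at most $2/A+1/A\le\xi$.

Finally, divide all observations by a common integer to place them in the unit ball. This preserves both properties. The number of pairs, their encoding lengths and the construction time are all $M^{O(1)}$. ∎

### A.7. Proof of Theorem 2

Decreasing $\gamma$ and $\xi$ if necessary, assume that they are rational. In case (a) of Proposition 1, put $\pi=2A(1+\gamma)^{-d}$. For large $d$, we have $\ln(1/\pi)\ge\gamma d/2$. Lemma 1(b), applied to $\sigma(\lambda w^Tx)$, gives

$$
r^*\ge\ln(1/\pi)\ge\gamma d/2.\tag{2}
$$

(a) Suppose that a distinguishing algorithm exists. Together with the reduction, it takes time at most $M^t$ for a constant $t$ independent of $d$. Choose an integer $R$ with $3t\ln(6R)/R<c_0\ln2$, and set $d=\lceil m/R\rceil$. Then $\ln M\le3d\ln(6R)$, so the total time is $O(2^{c_0m})$.

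For a satisfiable formula, (2) gives

$$
r^*\ge\ln(1/\pi)\ge\frac{\gamma}{6\ln(6R)}\,\ln M.\tag{3}
$$

Since $M\to\infty$ with $m$, this implies $\mathrm{FI}^*\le\omega(M)/\ln M$ for large $m$. In the other case the sample is $\xi$-uninformative. The algorithm contradicts Gap-ETH.

(b) The PCP theorem (Arora et al. 1998) gives a constant $\gamma>0$ and a polynomial-time map from 3-SAT to 3-CNF formulas. Satisfiable inputs stay satisfiable. For other inputs, every assignment falsifies at least a fraction $\gamma$ of the clauses.

Apply this map to a formula on $n$ variables. After repeating the clause list if necessary, $n\le m\le n^{O(1)}$. Set $d=\lceil\sqrt n\rceil$. Then $\sqrt n\le\ln M=O(d\ln n)$. In the satisfiable case, (2) gives

$$
\mathrm{FI}^*=O(\ln n/\ln M)=O(\ln\ln M/\ln M).
$$

A polynomial-time distinguishing algorithm would solve 3-SAT in time $M^{O(1)}=2^{o(n)}$. ∎

### A.8. Proof of Corollary 1

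*Upper bound in (b).* Hoeffding's lemma, applied to each class, gives

$$
\ln\mathbb E\,e^{\theta\varepsilon(p_0)}\le\theta(\tau-\delta_0)+\theta^2/4.
$$

Hence $r(p_0)\ge4\delta_0$. Separable samples are solved exactly. On other samples, the proof of Theorem 1 provides a computable number $h$ with $r(\hat p)\ge h\ge r^*-O(\ln M)$. Return $\hat p$ if $h\ge4\delta_0$, and return $p_0$ otherwise. The result has

$$
r\ge\max\{4\delta_0,\ r^*-O(\ln M)\}\ge r^*/O(\ln M).
$$

*Lower bounds in (a) and (b).* Use Proposition 1 with $\xi=1/4$. Fix an integer $K$ with $1-1/K>\eta+\delta_0$. Add a coordinate with unit vector $e'$. For each existing pair, add $K-1$ copies of the pair $(e',-e')$. For a large constant $\lambda$, the classifier $p_0(x)=\sigma(\lambda e'^Tx)$ meets the requirement in (b).

Suppose that an algorithm has additive error $o(\ln M)$ or ratio $o(\ln M)$. Choose $d$ as in Section A.7(a), according to the total running time of the procedure described here.

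If the formula is satisfiable, the vector $(w,1)$ classifies the added points correctly, so (3) still holds. Either guarantee then gives $r(\hat p)\to\infty$. By Lemma 1(a), $\mathbb P(\varepsilon(\hat p)\ge0)\to0$.

In the other case, let $v$ be a median of $\hat p$ on the original positive observations. At least half of them have $\hat p\le v$, and at least half have $\hat p\ge v$. By Definition 1, at least a quarter of the original negative observations have $\hat p\ge v$. Thus $\mathbb P(\varepsilon(\hat p)\ge0)\ge1/(8K^2)$.

This probability is computed exactly by comparing linear scores. It separates the two cases and contradicts Gap-ETH. ∎

### A.9. Proof of Corollary 2

Use the sample from Section A.7(a), with $\xi<\eta/(C-1)$, for classes 1 and 2. Give each class $c\ge3$ one observation, equal to a new unit coordinate vector $e'_c$.

If the formula is satisfiable, use the scores $\lambda w^Tx$ for class 1, $-\lambda w^Tx$ for class 2, and $\lambda e_c'^Tx$ for class $c\ge3$. As $\lambda\to\infty$, the probability of the true class tends to one on all but a fraction $\pi$ of each class. By Lemma 1(b) and (3), every pairwise index is $O(1/\ln M)$ for large $\lambda$. The same holds for their average.

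In the other case, take any linear softmax classifier. Let $z_c(x)$ be the score of class 1 minus that of class $c$. Then

$$
0\le\frac{\partial p_1}{\partial z_c}=p_1p_c\le\frac{p_1p_c}{(p_1+p_c)^2}=\sigma'(z_c).
$$

Changing one coordinate $z_c$ at a time gives

$$
|p_1(x^+)-p_1(x^-)|\le\sum_{c\ne1}\big|\sigma(z_c(x^+))-\sigma(z_c(x^-))\big|.
$$

The average over the pairs is at most $(C-1)\xi<\eta$. By Lemma 1(a), the index for the class pair $(1,2)$ is infinite, and so is the multi-class FI. The running-time argument of Section A.7(a) completes the proof. ∎

### A.10. Proof of Theorem 3

(a) We use the following consequence of the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al. 2005, Theorem 5.1). There is an absolute integer constant $c_1$ such that, with probability at least $1-1/n$, for both classes and every open affine halfspace $B$,

$$
\mathbb P_\pm(B)\le2\hat{\mathbb P}_\pm(B)+\frac{c_1M\ln n}{n},\qquad
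\hat{\mathbb P}_\pm(B)\le2\mathbb P_\pm(B)+\frac{c_1M\ln n}{n}.
$$

Here hats denote empirical quantities.

Each integrand in $\Phi_{\theta,u}$ is at most $e^\theta$. Its strict superlevel sets are open halfspaces, the empty set or the whole space. Integrating over the levels shows that, for all $\theta\le\ln(n/\ln n)$, all $u$ and all $p\in\mathcal L$,

$$
\Phi_{\theta,u}(p)\le2\hat\Phi_{\theta,u}(p)+2c_1M,\qquad
\hat\Phi_{\theta,u}(p)\le2\Phi_{\theta,u}(p)+2c_1M.\tag{4}
$$

Run Steps 2–4 of Algorithm 1 on the sample, with

$$
\theta_{\max}=\lfloor\ln(n/\ln n)\rfloor\ge1,\qquad D=3(M+2)(12+2c_1M),\qquad L=\lceil\log_2(2D+2c_1M)\rceil.
$$

Runs with $\theta=1$ are accepted. For any integer $\theta\in[\theta_{\max}]$ with $\theta<r^*$, Lemma 2 gives $u\in U_\theta$ and $q\in\mathcal L$ with $\Phi_{\theta,u}(q)\le6$. By (4) and Lemma 3, that run is accepted. The selected $\theta$ is therefore at least $\min\{r^*,\ln(n/\ln n)\}-1$.

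By (4), the selected classifier has population window loss at most $2D+2c_1M\le e^L$. Since $L=O(\ln M)$, Lemma 4 applied to the population gives the result.

(b) Use two coordinates. For $s\in\{-1,1\}$, let $\mathbb P_+$ put mass $1-1/(4n)$ at $(1,0)$ and mass $1/(4n)$ at $(0,s)$. Let $\mathbb P_-$ be its reflection through the origin. The vector $(1,s)$ separates the supports, so $\mathrm{FI}^*=0$.

With probability at least $1/2$, none of the $2n$ observations is a rare point. Conditional on this event, the distribution of $\hat p$ does not depend on $s$. For at least one value of $s$, we then have $\hat p(0,-s)\ge\hat p(0,s)$ with conditional probability at least $1/2$.

When this happens, $\mathbb P(\varepsilon(\hat p)\ge0)\ge(4n)^{-2}$. Lemma 1(a) gives $r(\hat p)\le2\ln(4n)/\eta$. ∎
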